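\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gr}{\mathscr{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE \bf On the existence of stability-preserving homotopies\\ for nonlinear feedback systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks whether every stable discrete-time nonlinear feedback system can be reached from a nominal one through stable feedback systems, as homotopy-based stability theorems require. The plant is strictly causal throughout, including along homotopies. For finite-gain stability the answer is affirmative. The systems that stabilise a given nonlinear plant are path-connected in the directed gap, with no boundedness assumption on either subsystem. Graph separation along a gap homotopy is therefore necessary as well as sufficient. If the plant is linear, the path can retain any integral quadratic constraint that separates its two ends from the plant. For incremental stability, with paths that are continuous in the incremental gain, the answer is negative. Every nonzero, stable, strictly proper scalar rational plant forms incrementally stable loops with time-invariant Lipschitz nonlinearities that lie in a continuum of different path components.
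\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} stability can be deduced from the separation of two graphs in two ways. The first separates the graphs on every finite horizon. This is necessary and sufficient~\cite{teel}, but often hard to verify. The second separates only their finite-energy parts, which can be done in the frequency domain with integral quadratic constraints (IQCs). On its own this does not give stability. It is therefore combined with a homotopy from a loop known to be stable, along which the separation persists. The homotopy is a straight line of bounded systems in~\cite{mr}. In~\cite{rm,khong} it is any path that is continuous in the directed gap of~\cite{gs}. Su, Zhao and Khong~\cite{szk} obtain exponential convergence rates in this way, assuming that an exponentially weighted uncertainty set is path-connected in the gap. Homotopy theorems for incremental stability appear in~\cite{ckfs,cks}. In all of these results a suitable path is a hypothesis.

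The purpose of this paper is to find out what that hypothesis excludes. If a stable loop cannot be joined to the nominal one through stable loops, then no multiplier and no choice of path will certify it by such an argument. We show that this never happens for finite-gain stability with a strictly causal plant. We also show that it does happen for incremental stability, already when the plant is a unit delay.

The closest earlier work concerns linear systems and Lipschitz maps. Bounded linear time-invariant (LTI) paths meet a classical obstruction: the return difference $\exp(2\arctan z^{-1})$ is invertible in $\mathcal{H}_\infty$, but its argument is unbounded, so it cannot be joined to $1$ through invertible elements. For linear time-varying paths the question is the connectedness problem for nest algebras, raised by system theorists in the late 1970s; see~\cite{pitts,dop,zy}. Our results neither use nor give an answer to that problem. For a linear plant, the Youla parametrisation makes the closed-loop maps a convex set, also with nonlinear controllers~\cite{ad}. For a general nonlinear plant this tool is unavailable. The incremental question is a causal version of the problem of factoring a bi-Lipschitz map into maps of small distortion~\cite{fh}. Factorisations into near-identity maps are known under smoothness assumptions~\cite{bel}.

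Several ideas are borrowed. The positive result switches at geometrically spaced energy levels, in a way reminiscent of hysteresis switching in adaptive control~\cite{mmg}. The negative result uses iterated lamination and the rank-one compatibility of oscillating gradients, both standard in the calculus of variations~\cite{muller}. It also uses an energy-increment argument over time scales, of the kind applied to prediction in~\cite{drucker}. The contributions are the following.
\begin{itemize}
\item For any strictly causal nonlinear plant with a nominal stabilising system, we prove that uniform graph separation along a gap homotopy is equivalent to stability. Between bounded systems, two straight segments suffice.
\item For strictly causal linear plants we keep the multiplier fixed along the path. This gives a converse to the homotopy argument behind the main theorem of~\cite{szk}.
\item We construct incrementally stable loops that cannot be joined to the open loop by any incrementally stable path that is continuous in the incremental gain and keeps the plant strictly causal. They can be reached through incrementally unbounded systems.
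\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:gap} treats finite-gain stability and Section~\ref{sec:iqc} treats IQCs and exponential rates. Section~\ref{sec:ex} gives an example, from which the incremental obstruction of Section~\ref{sec:inc} is built. Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

Let $\ell_{2e}$ be the space of sequences $x=(x_t)_{t\ge0}$ with values in a Euclidean space, and $\ell_2$ the subspace of square-summable ones. Euclidean, $\ell_2$ and induced norms are all written $\|\cdot\|$. The truncation $P_\tau$ sets the entries after time $\tau$ to zero, $P_{-1}:=0$, and $\|x\|_\tau:=\|P_\tau x\|$.

\subsection{Open-loop systems}

A \emph{system} is a map $\Gamma:\ell_{2e}\to\ell_{2e}$ with $\Gamma0=0$ that is causal ($P_\tau\Gamma=P_\tau\Gamma P_\tau$) and locally Lipschitz (Lipschitz with respect to each $\|\cdot\|_\tau$). It is \emph{strictly causal} if $P_\tau\Gamma=P_\tau\Gamma P_{\tau-1}$ for all $\tau$, and \emph{time-invariant} if it commutes with the unit delay. Its gain and incremental gain are
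\[
\|\Gamma\|:=\sup_{\tau,x}\frac{\|\Gamma x\|_\tau}{\|x\|_\tau},\qquad
\Lip(\Gamma):=\sup_{\tau,x,x'}\frac{\|\Gamma x-\Gamma x'\|_\tau}{\|x-x'\|_\tau}.
\]
It is \emph{bounded} if the former is finite and \emph{incrementally bounded} if the latter is. Its extended graph and inverse extended graph are
\[
\Gr_e(\Gamma):=\{(x,\Gamma x):x\in\ell_{2e}\},\qquad \Gr_e'(\Gamma):=\{(\Gamma x,x):x\in\ell_{2e}\},
\]
and $\Gr(\Gamma)$, $\Gr'(\Gamma)$ are their intersections with $\ell_2$. The directed gap~\cite{gs} is
\[
\vec\delta(\Gamma_1,\Gamma_2):=\limsup_{\tau\to\infty}\ \sup_{\substack{z'\in\Gr_e(\Gamma_2)\\ \|z'\|_\tau\ne0}}\ \inf_{\substack{z\in\Gr_e(\Gamma_1)\\ \|z\|_\tau\neq0}}\frac{\|z-z'\|_\tau}{\|z\|_\tau}.
\]
A path $\lambda\in[0,1]\mapsto\Gamma_\lambda$ is \emph{gap-continuous} if $\vec\delta(\Gamma_\lambda,\Gamma_\mu)\to0$ uniformly as $|\lambda-\mu|\to0$. Note that $\vec\delta(\Gamma_1,\Gamma_2)\le\|\Gamma_1-\Gamma_2\|$.

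A system $T$ is \emph{unitriangular} if $T-I$ is strictly causal. Likewise, a Lipschitz map $T$ of $\R^N$ is unitriangular if $T_j(x)-x_j$ depends only on $x_1,\dots,x_{j-1}$. In both cases forward substitution gives a unitriangular inverse. In the second case $T$ also preserves Lebesgue measure. For unitriangular $T,T'$ with $\Lip(T-T')<\infty$, the triangle inequality gives
\begin{equation}\label{eq:margin}
\bigl|\Lip(T^{-1})^{-1}-\Lip(T'^{-1})^{-1}\bigr|\le\Lip(T-T').
\end{equation}

\subsection{Closed-loop systems}

The feedback system $[G,\Delta]$ is
\[
y=Gu,\qquad w=\Delta v,\qquad v=y+d_1,\qquad u=w+d_2 .
\]
The plant $G$ is always strictly causal, so these equations have a unique solution, found recursively. Put $z=(v,w)$, $g=(y,u)$ and $d=(d_1,-d_2)$. The equations then read $z\in\Gr_e(\Delta)$, $g\in\Gr'_e(G)$, $z-g=d$. Let $Z_\Delta$ be the system $d\mapsto z$.

\begin{definition}
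$[G,\Delta]$ is \underline{stable} if $\|Z_\Delta\|<\infty$, and \underline{incrementally stable} if $\Lip(Z_\Delta)<\infty$.
\end{definition}

The distance of $z=(v,w)$ from the inverse graph of $G$ up to time $\tau$ is
\begin{equation}\label{eq:D}
D_\tau(z):=\inf_{g\in\Gr_e'(G)}\|z-g\|_\tau=\inf_{u}\bigl(\|v-Gu\|_\tau^2+\|w-u\|_{\tau-1}^2\bigr)^{1/2}.
\end{equation}
The two expressions agree because $u_\tau$ can be set to $w_\tau$ without changing $P_\tau Gu$. Thus $D_\tau(z)$ is nondecreasing in $\tau$, at most $\|z\|_\tau$, $1$-Lipschitz in $P_\tau z$, and independent of $w_\tau$. Since $z=Z_\Delta(z-g)$ for all $z\in\Gr_e(\Delta)$ and $g\in\Gr'_e(G)$,
\begin{equation}\label{eq:hard}
\|Z_\Delta\|\le\kappa\iff \|z\|_\tau\le\kappa D_\tau(z)\ \text{ for all } z\in\Gr_e(\Delta),\ \tau\ge0 .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Necessity of the gap homotopy}\label{sec:gap}

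The first theorem allows both subsystems to be nonlinear and unbounded. The implication from (ii) to (i) is the argument of~\cite{rm}; the converse is the new part.

\begin{theorem}\label{th:gap}
Let $G$ be strictly causal and let $[G,H]$ be stable. For any system $\Delta$, the following are equivalent:
\begin{enumerate}
\item[(i)] $[G,\Delta]$ is stable;
\item[(ii)] there are a gap-continuous path $\Delta_\lambda$ from $H$ to $\Delta$ and $\kappa>0$ such that
\begin{equation}\label{eq:soft}
\|z\|\le\kappa\|z-g\|\quad\text{for all } z\in\Gr(\Delta_\lambda),\ g\in\Gr'(G),\ \lambda\in[0,1].
\end{equation}
\end{enumerate}
Every loop on a path as in (ii) is stable. If (i) holds and $H$, $\Delta$ are bounded, the path can be taken to consist of two straight segments of bounded systems.
\end{theorem}

The proof rests on three lemmas. The first says that a gain bound need only be checked when the energy passes one of a sparse set of levels. Between those levels the feedback can be altered.

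\begin{lemma}\label{lem:levels}
Let $(e_\tau)$ and $(f_\tau)$ be nonnegative and nondecreasing, and let $b,c>0$, $R>1$. Suppose that, for every $m\in\Z$, $f_\tau\ge cbR^m$ at the first time $\tau$ with $e_\tau>bR^m$, if there is one. Then $e_\tau\le(R/c)f_\tau$ for all $\tau$.
\end{lemma}
\begin{proof}
If $e_\tau>0$, choose $m$ with $bR^m<e_\tau\le bR^{m+1}$. The level $bR^m$ has been passed by time $\tau$, so $f_\tau\ge cbR^m\ge ce_\tau/R$.
\end{proof}

\begin{lemma}\label{lem:corner}
Let $\Delta_0,\Delta_1$ be bounded, with $[G,\Delta_0]$ and $[G,\Delta_1]$ stable. There is a bounded system $\Delta_*$ such that $\|Z_\Delta\|$ is uniformly bounded for $\Delta$ on the segments from $\Delta_0$ to $\Delta_*$ and from $\Delta_*$ to $\Delta_1$.
\end{lemma}
\begin{proof}
Take $\gamma,\kappa\ge1$ with $\|\Delta_i\|\le\gamma$ and $\|Z_{\Delta_i}\|\le\kappa$, and put $R=4\kappa\gamma$. Let $\psi:(0,\infty)\to[0,1]$ be continuous and piecewise linear, with $\psi(R^4r)=\psi(r)$, $\psi=0$ on $[1,R]$, and $\psi=1$ on $[R^2,R^3]$. Set $\psi(0)=0$ and
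\[
(\Delta_*v)_t:=(\Delta_0v)_t+\psi(\|v\|_t)\,(\Delta_1v-\Delta_0v)_t .
\]
Then $\|\Delta_*\|\le3\gamma$. The map $\Delta_*$ is locally Lipschitz, because $r\psi'(r)$ is bounded and $\|(\Delta_1v-\Delta_0v)_t\|\le2\gamma\|v\|_t$.

Let $\Delta$ lie on the first segment, let $z=(v,\Delta v)$, and let $\tau$ be the first time with $\|v\|_\tau>R^{4m+1}$. At a time $t<\tau$, the outputs $\Delta v$ and $\Delta_0v$ can differ only if $\|v\|_t<R^{4m}$. Hence
\[
\|\Delta v-\Delta_0v\|_{\tau-1}\le2\gamma R^{4m}=R^{4m+1}/(2\kappa).
\]
By \eqref{eq:D} and \eqref{eq:hard},
\[
D_\tau(z)\ge D_\tau(v,\Delta_0v)-\frac{R^{4m+1}}{2\kappa}\ge\frac{R^{4m+1}}{2\kappa}.
\]
Lemma~\ref{lem:levels} gives $\|v\|_\tau\le2\kappa R^4D_\tau(z)$ for all $\tau$, so $\|Z_\Delta\|\le2\kappa R^4(1+3\gamma)$. On the second segment, compare with $\Delta_1$ at the levels $R^{4m+3}$.
\end{proof}

The third lemma removes unboundedness. On certain energy ranges, $\Delta$ is connected to a freshly started internal copy of $G$, which stabilises it.

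\begin{lemma}\label{lem:bounded}
If $[G,\Delta]$ is stable, there is a gap-continuous path $\Delta_\lambda$ from $\Delta$ to a bounded system, along which $\|Z_{\Delta_\lambda}\|$ is uniformly bounded.
\end{lemma}
\begin{proof}
Let $\kappa=\max\{1,\|Z_\Delta\|\}$. Every $g=(y,u)\in\Gr_e'(G)$ satisfies
\begin{equation}\label{eq:step}
\|y_t\|\le\kappa\|g\|_{t-1}.
\end{equation}
Indeed, let $v$ equal $y_t$ at time $t$ and vanish otherwise. Then $D_t(v,\Delta v)\le\|g\|_{t-1}$ by \eqref{eq:D}, and \eqref{eq:hard} applies.

\emph{Construction.} Let $\chi(r)=\min\{1,\max\{0,2r-1\}\}$ and $R=288\kappa^3$. Given $q\in\ell_{2e}$, put $w=\Delta q$, $z=(q,w)$ and $e_t=\|z\|_t$. For each level $a\in\{R^m:m\in\Z\}$, write $b=3\kappa a$ and define
\[
u^a_t=\chi(e_t/a)\,w_t,\qquad y^a=Gu^a,\qquad
r^a_t=\Bigl[1-\chi\Bigl(\frac{e_{t-1}+\|y^a\|_{t-1}}{6b}\Bigr)\Bigr]y^a_t .
\]
For all $\tau$ and $t$,
\begin{equation}\label{eq:ra}
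\|w-u^a\|_\tau\le a,\qquad \|r^a\|_\tau\le36\kappa^2a,\qquad r^a_t\ne0\ \Rightarrow\ a/2<e_{t-1}<6b .
\end{equation}
The first bound holds because $u^a_t=w_t$ once $e_t\ge a$. For the second, $r^a_t\neq0$ forces $e_{t-1}+\|y^a\|_{t-1}<6b$, and then $\|y^a\|_t\le6b+6\kappa b$ by \eqref{eq:step}. For the third, $y^a_t=0$ when $e_{t-1}\le a/2$, since $G$ is strictly causal.

By \eqref{eq:ra}, at most one $r^a_t$ is nonzero for each $t$. Define $\Psi q=r:=\sum_ar^a$. The map $\Psi$ is strictly causal. Each cutoff has slope $O(1/a)$ and varies only where the quantity it multiplies is $O(a)$. Hence, on each finite horizon, the maps $q\mapsto r^a$ are Lipschitz uniformly in $a$, and $\Psi$ is a system. Summing a geometric series gives
\begin{equation}\label{eq:lower}
\sum_{a'<a}\|r^{a'}\|_\tau\le\frac{72\kappa^2a}{R}=\frac{a}{4\kappa}.
\end{equation}
Therefore $\|r\|_\tau\le a/(4\kappa)$ whenever $e_{\tau-1}\le a/2$. In particular, $\|r\|_\tau\le Re_\tau$.

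Set $\Delta_\lambda:=\Delta(I-\lambda\Psi)^{-1}$. Its extended graph consists of the signals $z^\lambda=(q-\lambda r,w)$, $q\in\ell_{2e}$.

\emph{Stability and continuity.} At the first time $\tau$ with $e_\tau>a/2$,
\[
D_\tau(z^\lambda)\ge D_\tau(z)-\|r\|_\tau\ge\frac a{2\kappa}-\frac a{4\kappa}=\frac a{4\kappa}.
\]
By Lemma~\ref{lem:levels}, $e_\tau\le2\kappa R\,D_\tau(z^\lambda)$ for all $\tau$. Since $\|z^\lambda\|_\tau\le(1+R)e_\tau$, we get $\|Z_{\Delta_\lambda}\|\le2\kappa R(1+R)$. Moreover,
\[
\|z^\lambda-z^\mu\|_\tau\le R|\lambda-\mu|e_\tau\le2\kappa R^2|\lambda-\mu|\,\|z^\lambda\|_\tau ,
\]
so the path is gap-continuous.

\emph{Boundedness of $\Delta_1$.} Let $v=q-r$, and let $\tau$ be the first time with $e_\tau>b$. We claim that $\|v\|_\tau\ge a$. As $e_{\tau-1}\le b\le Ra/2$, the levels above $a$ contribute nothing up to time $\tau$. Thus $\|r-r^a\|_\tau\le a$ by \eqref{eq:lower}.

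If $\|y^a\|_{\tau-1}\le2b$, then $P_\tau r^a=P_\tau y^a$, and
\[
3a\le D_\tau(z)\le\|q-y^a\|_\tau+\|w-u^a\|_\tau\le\|v\|_\tau+2a .
\]
Otherwise, let $t<\tau$ be the first time with $\|y^a\|_t>2b$. Then $P_tr^a=P_ty^a$ and $\|q\|_t\le b$, so $\|v\|_t\ge2b-b-a\ge a$. This proves the claim. Lemma~\ref{lem:levels} now gives $\|\Delta_1v\|_\tau\le e_\tau\le3\kappa R\|v\|_\tau$ for all $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Assume (i). Join $H$ and $\Delta$ to bounded systems by Lemma~\ref{lem:bounded}, and join those by Lemma~\ref{lem:corner}. If $H$ and $\Delta$ are bounded, use Lemma~\ref{lem:corner} alone. The closed-loop gains along the resulting path have a common bound $\kappa$, which gives \eqref{eq:soft}.

Assume (ii). If $Z_{\Delta_\lambda}$ maps $\ell_2$ into $\ell_2$, then \eqref{eq:soft} and causality give $\|Z_{\Delta_\lambda}\|\le\kappa$. This applies at $\lambda=0$. Suppose it applies at $\lambda$ and $\vec\delta(\Delta_\lambda,\Delta_\mu)<1/(2\kappa)$. For all large $\tau$ and every $z'\in\Gr_e(\Delta_\mu)$, there is $z\in\Gr_e(\Delta_\lambda)$ with $\|z-z'\|_\tau\le\|z\|_\tau/(2\kappa)$. Then
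\[
D_\tau(z')\ge\frac{\|z\|_\tau}{2\kappa}\ge\frac{\|z'\|_\tau}{2\kappa+1}.
\]
So $Z_{\Delta_\mu}$ also maps $\ell_2$ into $\ell_2$. Finitely many such steps reach any point of $[0,1]$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:bounded}, every stabilisable strictly causal nonlinear plant is stabilised by a bounded system. For finite-dimensional linear time-varying plants, strong stabilisation was established in~\cite{kpr}. The constructions above also commute with the delay, so the path is time-invariant whenever $G$, $H$ and $\Delta$ are.
\end{remark}

\subsection{Integral quadratic constraints and exponential convergence}\label{sec:iqc}

The separation \eqref{eq:soft} need not come from a quadratic form. For a linear plant, a quadratic separation that holds at both ends can be kept along the whole path. The path used here is the Youla segment; compare~\cite{ad}.

\begin{theorem}\label{th:iqc}
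Let $G$ be linear and strictly causal, and let $[G,\Delta_0]$ and $[G,\Delta_1]$ be stable. There is a gap-continuous path $\Delta_\lambda$ from $\Delta_0$ to $\Delta_1$ with
\[
Z_{\Delta_\lambda}=(1-\lambda)Z_{\Delta_0}+\lambda Z_{\Delta_1}.
\]
Let $\Pi$ be bounded and self-adjoint on $\ell_2$, and put $\pi(z)=\langle z,\Pi z\rangle$. If $\pi\le0$ on $\Gr'(G)$ and $\pi\ge0$ on $\Gr(\Delta_0)\cup\Gr(\Delta_1)$, then $\pi\ge0$ on every $\Gr(\Delta_\lambda)$.
\end{theorem}
\begin{proof}
Put $Z_\lambda=(1-\lambda)Z_{\Delta_0}+\lambda Z_{\Delta_1}$. As $\Gr'_e(G)$ is a subspace,
\begin{equation}\label{eq:proj}
Z_\lambda d-d\in\Gr_e'(G),\qquad Z_\lambda(d+g)=Z_\lambda d\quad\text{for } g\in\Gr_e'(G).
\end{equation}
Write $Z_\lambda(q,0)=(V_\lambda q,W_\lambda q)$. By \eqref{eq:proj}, $V_\lambda=I+GW_\lambda$, which is unitriangular. Define $\Delta_\lambda:=W_\lambda V_\lambda^{-1}$. Every $d$ differs from some $(q,0)$ by an element of $\Gr'_e(G)$. Hence $\Gr_e(\Delta_\lambda)$ is the range of $Z_\lambda$, and $Z_{\Delta_\lambda}=Z_\lambda$.

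Given $z'\in\Gr_e(\Delta_\mu)$, let $z=Z_\lambda z'$. By \eqref{eq:proj}, $z=Z_\lambda z$ and $z'=Z_\mu z$. Thus $\|z-z'\|_\tau\le|\lambda-\mu|\,\|Z_1-Z_0\|\,\|z\|_\tau$, which proves gap-continuity.

Finally, let $z\in\Gr(\Delta_\lambda)$ and $z_i=Z_iz\in\Gr(\Delta_i)$. Then $z=(1-\lambda)z_0+\lambda z_1$ and $z_0-z_1\in\Gr'(G)$. Hence
\[
\pi(z)=(1-\lambda)\pi(z_0)+\lambda\pi(z_1)-\lambda(1-\lambda)\pi(z_0-z_1)\ge0.\qedhere
\]
\end{proof}

For $\rho\in(0,1)$, let $(\rho_\pm x)_t=\rho^{\pm t}x_t$ and $\Gamma_\rho=\rho_-\Gamma\rho_+$. In~\cite[Theorem~1]{szk}, decay at rate $\rho$ is obtained by proving that the weighted loop $[G_\rho,\Delta_\rho]$ is stable. For that purpose, the connectedness hypothesis can always be met by enlarging the uncertainty set.

\begin{corollary}\label{cor:rate}
Let $G$ be linear and strictly causal, let $\mathbf\Delta$ be a nonempty set of systems, and let $\epsilon>0$. Suppose that $\pi(g)\le-\epsilon\|g\|^2$ on $\Gr'(G_\rho)$ and that $\pi\ge0$ on $\Gr(\Delta_\rho)$ for all $\Delta\in\mathbf\Delta$. The following are equivalent:
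\begin{enumerate}
\item[(i)] $[G_\rho,\Delta_\rho]$ is stable for all $\Delta\in\mathbf\Delta$;
\item[(ii)] all these $\Delta_\rho$ lie in a set of systems that satisfy the same IQC and that is path-connected in the gap from some $H$ with $[G_\rho,H]$ stable.
\end{enumerate}
\end{corollary}
\begin{proof}
Given (i), let $H$ be any one of the $\Delta_\rho$, and take the union of the paths that Theorem~\ref{th:iqc} provides from $H$ to the others. Given (ii), along each path
\[
\epsilon\|g\|^2\le\pi(z)-\pi(g)\le\|\Pi\|\,\|z-g\|\,(\|z-g\|+2\|g\|).
\]
This bounds $\|g\|$, and hence $\|z\|$, by a fixed multiple of $\|z-g\|$. Theorem~\ref{th:gap} applies.
\end{proof}

\subsection{An illustrative example}\label{sec:ex}

\begin{example}\label{ex:seed}
Define $p(\zeta)=p_1\zeta+p_2\zeta^2+p_3\zeta^3$ by $1+p(\zeta)=(1+0.9\zeta)^3$. The coefficients are positive, with
\[
p_1=2.7,\qquad p_1+p_2+p_3<6,\qquad p_1+2p_2+3p_3<10 .
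\]
Put $\theta_*=8/9$ and $\zeta_*=(\tfrac12e^{\mathrm{i}\pi/3}-1)/0.9$. Then $1+p(\zeta_*)=-1/8$, so
\begin{equation}\label{eq:root}
1+\theta_*p(\zeta_*)=0,\qquad|\zeta_*|=\sqrt3/1.8<1 .
\end{equation}
For $G(z)=-p(z^{-1})$, the loop $[G,\lambda I]$ is stable at $\lambda=0$ and $\lambda=1$, but unstable at $\lambda=\theta_*$. The straight line from $0$ to $I$ therefore fails. By Lemma~\ref{lem:corner}, the path with one corner at the energy-dependent gain $(\Delta_*v)_t=\psi(\|v\|_t)v_t$ is stable throughout.
\end{example}

\subsection{An obstruction for incremental stability}\label{sec:inc}

Switching on the energy of a trajectory does not control the difference of two trajectories. We now show that no other construction can do so in general.

\begin{definition}
An \underline{incremental homotopy} is a family $[G_\lambda,\Delta_\lambda]$, $\lambda\in[0,1]$, of incrementally stable loops in which $G_\lambda$ is strictly causal, and $G_\lambda$, $\Delta_\lambda$ are incrementally bounded and continuous in $\lambda$ with respect to $\Lip(\cdot)$.
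\end{definition}

Both subsystems may be nonlinear and time-varying along the way.

\begin{theorem}\label{th:inc}
Let $G\neq0$ be a scalar, stable, strictly proper real-rational LTI system. There are time-invariant, incrementally bounded systems $\Delta_\As$, indexed by the sets $\As$ of positive integers, with $\Delta_\emptyset=0$, such that:
\begin{enumerate}
\item[(i)] every $[G,\Delta_\As]$ is incrementally stable;
\item[(ii)] if $\As\setminus\As'$ is infinite, no incremental homotopy joins $[G,\Delta_{\As'}]$ to $[G,\Delta_{\As}]$;
\item[(iii)] if $\As$ is infinite, $I-G\Delta_\As$ is not a finite composition of systems $I+X$ with $X$ strictly causal and $\Lip(X)<1$.
\end{enumerate}
\end{theorem}

There is a continuum of sets with pairwise infinite differences, so these loops occupy a continuum of path components. The theorem follows from a finite-horizon statement with constants independent of the horizon. Call a matrix $E$ a \emph{placement} if its columns are standard basis vectors in strictly increasing order.

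\begin{proposition}\label{prop:core}
For every integer $K\ge1$ there are $n$ and a unitriangular map $T$ of $\R^{2n}$ with the following properties.
\begin{enumerate}
\item[(a)] $\Lip(T-I)\le13$ and $\Lip(T^{-1})\le10^7$. Each component of $T-I$ is bounded by $1$ and vanishes unless all preceding coordinates lie in $(-1,1)$.
\item[(b)] For no $N$ and no placement $E:\R^{2n}\to\R^N$ is there a family $T_\lambda$, $\lambda\in[0,1]$, of unitriangular maps of $\R^N$ with $E^\top T_0=E^\top$, $E^\top T_1=TE^\top$ and
\begin{equation}\label{eq:K}
\Lip(T_\lambda)\le K,\qquad\Lip(T_\lambda^{-1})\le K,\qquad\Lip(T_\lambda-T_\mu)\le K|\lambda-\mu| .
\end{equation}
\end{enumerate}
\end{proposition}

The idea is as follows. Up to signs, the derivative of $T$ runs the loop of Example~\ref{ex:seed} at many clock rates at once. The signs oscillate so rapidly that a homotopy can, on average, only multiply each row by a scalar. At some clock rate these scalars look constant, and somewhere along the homotopy the constant is $\theta_*$.

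We first construct $T$ from integers $L\ge5$ and $J\ge2$. Two lemmas follow, and then the proofs of the proposition and the theorem.

\medskip\noindent\emph{The linear part.} Let $n=L^J2^J$. Identify $b\in\{1,\dots,n\}$ with a pair $(s,\omega)$, where $0\le s<L^J$ and $\omega=(\omega_0,\dots,\omega_{J-1})\in\{\pm1\}^J$, in such a way that $s$ is nondecreasing in $b$. For $0\le i\le J$ and $0\le q<L^{J-i}$, let $I_{i,q}=\{s:qL^i\le s<(q+1)L^i\}$. For $i<J$ define
\[
\varphi_{i,q}(s,\omega)=(2^JL^i)^{-1/2}\,\omega_i\,\mathbf 1_{I_{i,q}}(s).
\]
These vectors are orthonormal in $\R^n$. With $\varphi_{i,q}:=0$ for $q<0$, put
\[
A=\sum_{i,q}\sum_{r=1}^3p_r\,\varphi_{i,q}\varphi_{i,q-r}^\top .
\]
The matrix $A$ is strictly lower triangular. For each $i$ it acts on the span of the $\varphi_{i,q}$ as $p$ applied to a truncated shift, and it vanishes on the orthogonal complement of these spans. Hence
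\begin{equation}\label{eq:A}
\|A\|\le6,\qquad\|(I+A)^{-1}\|\le10^3 .
\end{equation}

\noindent\emph{The nonlinear map.} Write points of $\R^{2n}$ as $x=(c_1,y_1,\dots,c_n,y_n)$, and let $x_{<b}$ consist of the first $b-1$ pairs. The map $T$ fixes each $c_b$ and replaces $y_b$ by $y_b+f_b(x_{<b},c_b)$. The coordinate $c_b$ selects the scale on which $f_b$ oscillates.

Let $h$ be the triangular wave with $h(r)=r$ on $[-1,1]$ and $h(r+2)=-h(r)$. For $\nu\ge1$ put $C_\nu=(2\cdot4^{-\nu},3\cdot4^{-\nu})$. We define $f_b$ recursively, together with open sets $U_b\subset(-1,1)^{2b}$ and locally constant signs $\sigma_1,\dots,\sigma_b$ on $U_b$. Start from the one-point space $U_0$. Given $U_{b-1}$, define on it
\[
l_b=\sum_{b'<b}A_{bb'}\sigma_{b'}y_{b'} .
\]
Let $\chi_\nu(x_{<b},c_b)$ be the minimum of $1$ and $4^\nu$ times the distance to the complement of $U_{b-1}\times(4^{-\nu},4^{1-\nu})$. These open sets are pairwise disjoint. Set
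\[
f_b=\sum_{\nu\ge1}16^{-\nu}\chi_\nu\,h(16^\nu l_b),
\]
where a term is zero wherever $\chi_\nu=0$. Let $U_b$ consist of the points $(x_{<b},c_b,y_b)$ such that, for some $\nu$,
\[
\dist(x_{<b},U_{b-1}^{\,c})>4^{-\nu},\qquad c_b\in C_\nu,\qquad16^\nu l_b\notin2\Z+1,\qquad|y_b|<1 .
\]
On $U_b$ put $\sigma_b=h'(16^\nu l_b)$. There $\chi_\nu=1$, so
\begin{equation}\label{eq:grad}
\nabla f_b=\sigma_b\nabla l_b\quad\text{on }U_b .
\end{equation}

\begin{lemma}\label{lem:bilip}
For all $L$ and $J$, the map $T$ has property (a).
\end{lemma}
\begin{proof}
Each $f_b$ is continuous, bounded by $1$, and zero outside the open sets on which some $\chi_\nu$ is positive. On those sets it is locally Lipschitz with gradient of norm at most $\|A\|+4^{-\nu}\le7$. So $f_b$ is $7$-Lipschitz, and $\nabla f_b=0$ almost everywhere outside $U_{b-1}\times\R$.

Given $x$, let $b$ be the first index with $(x_{<b},c_b,y_b)\notin U_b$. For almost every $x$, the derivative of $T$ is $B+e\,\nabla f_b^\top$, where $e$ is the basis vector of $y_b$. By \eqref{eq:grad}, $B$ acts on $y_1,\dots,y_{b-1}$ as a leading principal submatrix of $I+A$ conjugated by the signs, and as the identity on the other coordinates. If there is no such $b$, take $b=n+1$ and omit the rank-one term.

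By \eqref{eq:A}, $\|B-I\|\le6$ and $\|B^{-1}\|\le10^3$. Since $\nabla f_b^\top B^{-1}e=\nabla f_b^\top e=0$, the inverse of the derivative is $B^{-1}(I-e\nabla f_b^\top B^{-1})$. Its norm is at most $10^3(1+7\cdot10^3)<10^7$. Both $T$ and $T^{-1}$ are Lipschitz, so these almost-everywhere bounds give the stated Lipschitz constants.
\end{proof}

The second lemma is the compatibility condition for gradients. A derivative cannot correlate with a fine oscillation unless it is taken across that oscillation.

\begin{lemma}\label{lem:osc}
Let $(x,w)\mapsto(x,F(x,w))$ be a unitriangular map of $\R^d\times\R^{d'}$, with inverse $(x,o)\mapsto(x,W(x,o))$. Let $Y$ be the last component of $W$, and let $k(x,w)=\nabla_xY(x,F(x,w))$. Let $B_\nu\subset\R^{d'}$ be the box in which one fixed coordinate ranges over $C_\nu$ and the others over $(-1,1)$. If $0\ne a\in\R^d$ and $\psi\in L^1(\R^d;\R^d)$ is everywhere orthogonal to $a$, then
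\[
\lim_{\nu\to\infty}\frac1{|B_\nu|}\int_{\R^d}\int_{B_\nu}h'(16^\nu\langle a,x\rangle)\,\langle k(x,w),\psi(x)\rangle\,dw\,dx=0 .
\]
\end{lemma}
\begin{proof}
As $k$ is bounded, it suffices to treat $\psi=\beta e$, where $e\perp a$ is a unit vector and $\beta\in L^1(\R^d)$. Put $\sigma(x)=h'(16^\nu\langle a,x\rangle)$ and $\delta=8^{-\nu}$. The substitution $o=F(x,w)$ preserves measure and turns the expression into
\[
\mathcal I=\iint\sigma\,\partial_eY\,\Phi\,do\,dx,\qquad\Phi(x,o)=\beta(x)\,\frac{\mathbf 1_{B_\nu}(W(x,o))}{|B_\nu|}.
\]
Here $\|\Phi\|_{L^1}=\|\beta\|_{L^1}$. Translating $x$ by at most $\delta$ changes the indicator only where $W(x,o)$ is within $\Lip(W)\delta$ of the boundary of $B_\nu$. That neighbourhood has volume $O(4^\nu\delta)|B_\nu|$. Such translations therefore change $\Phi$ by $o(1)$ in $L^1$, uniformly.

The function $\sigma$ is invariant under translation along $e$. Averaging over translations by $te$, $0\le t\le\delta$, gives
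\[
\mathcal I=\iint\sigma\,Q\,\Phi\,do\,dx+o(1),\qquad Q(x,o)=\frac{Y(x+\delta e,o)-Y(x,o)}{\delta}.
\]
The function $Q$ is uniformly bounded and has Lipschitz constant $O(1/\delta)$. Translation by $2\cdot16^{-\nu}a/\|a\|^2$ reverses the sign of $\sigma$. It changes $Q$ by $O(2^{-\nu})$ and $\Phi$ by $o(1)$ in $L^1$. So the last integral equals its own negative up to $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Put $K'=2K^4$. Choose $L\ge5$ with $10K|\zeta_*|^{L-1}\le1/2$, and set $\eta=1/(100KL)$. Let $\Lambda\subset[0,1]$ be a finite grid containing $0$ and $1$, with spacing at most $\eta/K'$. Choose $J\ge3L|\Lambda|K'^2/\eta^2$, and construct $T$ from $L$ and $J$. Lemma~\ref{lem:bilip} gives (a). Suppose that a family $T_\lambda$ as in (b) exists.

\emph{Step 1: the linearised equations.} Give the names $c_b,y_b$ to the coordinates of $\R^N$ selected by $E$. Discard any coordinates after $y_n$; this preserves \eqref{eq:K}. Let block $b$ consist of the coordinates after $y_{b-1}$, up to and including $y_b$. From now on, $x_{<b}$ denotes all earlier blocks.

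Let $\Ev_b$ be the set of $x$ with $(c_1,y_1,\dots,c_b,y_b)\in U_b$, and put $\Ev=\Ev_n$. Extend $\sigma_b$ by zero outside $\Ev_b$. Let $S=S(x):\R^n\to\R^N$ multiply the $b$th entry by $\sigma_b$ and place it in coordinate $y_b$. Thus $\|S\|\le1$. Let $a_b$ be the image under $S$ of row $b$ of $A$, so that $l_b=\langle a_b,x\rangle$ on $\Ev_{b-1}$. For $b=(s,\omega)$ with $s\ge1$, put
\[
\hat a_b=\omega_0\,2^{J/2}p_1^{-1}\,S\varphi_{0,s-1}.
\]
Both vectors depend only on $x_{<b}$ and are supported on earlier blocks. On $\Ev_{b-1}$ we have $\langle a_b,\hat a_b\rangle=1$.

For $\lambda\in\Lambda$ and almost every $x$, let $M_\lambda$ be the derivative of $T_\lambda$ and $\bar M_\lambda$ its block diagonal part. Let $k_b^\lambda$ be row $y_b$ of $I-\bar M_\lambda^{-1}M_\lambda$. This row is supported on earlier blocks and depends only on the blocks up to $b$. By the chain rule, it is the vector $k$ of Lemma~\ref{lem:osc} when $F$ is block $b$ of $T_\lambda$. The conditions on $T_0$ and $T_1$, with \eqref{eq:grad}, give
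\begin{equation}\label{eq:ends}
k_b^0=0,\qquad k_b^1=-\sigma_ba_b\ \text{ on }\Ev_b .
\end{equation}
The matrix $\bar M_\lambda^{-1}$ is the block diagonal part of $M_\lambda^{-1}$. Hence \eqref{eq:K} implies
\begin{equation}\label{eq:Kprime}
\|\bar M_\lambda^{-1}M_\lambda-\bar M_\mu^{-1}M_\mu\|\le K'|\lambda-\mu| .
\end{equation}

Define $\theta_b^\lambda=-\sigma_b\langle k_b^\lambda,\hat a_b\rangle$ if $s\ge1$, and $\theta_b^\lambda=\lambda$ if $s=0$. By \eqref{eq:ends}, $\theta^0_b=0$ everywhere and $\theta_b^1=1$ on $\Ev$. Applying \eqref{eq:Kprime} to $S\varphi_{0,s-1}$ gives
\begin{equation}\label{eq:theta}
2^{-J}\sum_\omega\bigl(\theta^\lambda_{(s,\omega)}-\theta^\mu_{(s,\omega)}\bigr)^2\le K'^2|\lambda-\mu|^2 .
\end{equation}
Introduce the averages
\[
m^\lambda(s)=2^{-J}\sum_\omega\theta^\lambda_{(s,\omega)},\qquad
\gamma^\lambda_{ij}(s)=2^{-J}\sum_\omega\omega_i\omega_j\,\theta^\lambda_{(s,\omega)}\quad(i\ne j),
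\]
and let $m^\lambda_{i,q}$ be the mean of $m^\lambda$ over $I_{i,q}$. By \eqref{eq:theta} and Bessel's inequality,
\begin{equation}\label{eq:bessel}
|m^\lambda(s)|\le K',\qquad\sum_{i\ne j}\gamma_{ij}^\lambda(s)^2\le2K'^2 .
\end{equation}

\emph{Step 2: one test vector for each window.} A window is a pair $(i,Q)$ with $0\le i<J$ and $0\le Q<L^{J-i-1}$. Put $q_0=QL$, and call $b=(s,\omega)$ \emph{late} if $s\ge(q_0+1)L^i$.

Let $\lambda_*=\lambda_*(x)$ be the least $\lambda\in\Lambda$ that minimises $|m^\lambda_{i,q_0}-\theta_*|$. It does not depend on the late blocks. On $\Ev$, the mean $m^\lambda_{i,q_0}$ moves from $0$ to $1$ in steps of at most $\eta$, so
\begin{equation}\label{eq:ivt}
|m^{\lambda_*}_{i,q_0}-\theta_*|\le\eta\quad\text{on }\Ev .
\end{equation}
Define
\[
\xi=M_{\lambda_*}^{-1}S\varphi_{i,q_0+1},\qquad\tilde\xi=S^\top\xi .
\]
Both vectors have norm at most $K$ and vanish outside the late blocks. For late $b$, the part $\xi_{<b}$ depends only on $x_{<b}$. For such $b$ put
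\[
\varepsilon_b=\sigma_b\bigl\langle k_b^{\lambda_*},\ \xi_{<b}-\langle a_b,\xi\rangle\hat a_b\bigr\rangle .
\]
Since $y_b$ is last in its block, $\bar M_{\lambda_*}^{-1}$ fixes the basis vector of $y_b$. Coordinate $y_b$ of $\xi$ therefore equals $\langle k_b^{\lambda_*},\xi\rangle+\sigma_b\varphi_{i,q_0+1}(b)$. Multiply by $\sigma_b$ and use $\langle a_b,\xi\rangle=(A\tilde\xi)_b$ to obtain
\begin{equation}\label{eq:lin}
\tilde\xi_b+\theta_b^{\lambda_*}(A\tilde\xi)_b=\varphi_{i,q_0+1}(b)+\varepsilon_b\quad\text{on }\Ev,\text{ for late }b .
\end{equation}

\emph{Step 3: a random base point.} We choose integers $\nu_1,\dots,\nu_n$ in this order. The coordinates of $x$ are independent, with $c_b$ uniform on $C_{\nu_b}$ and all others uniform on $(-1,1)$. This law has a density, so the almost-everywhere statements above hold almost surely.

Fix $\nu_1,\dots,\nu_{b-1}$ and let $\nu_b\to\infty$. Since $U_{b-1}$ is open, $\Pr(\Ev_{b-1}\setminus\Ev_b)\to0$. Moreover, $\Ex\,\varepsilon_b\to0$ for every window for which $b$ is late. To see this, split $\Ev_{b-1}$ according to the finitely many values of $(\lambda_*,a_b)$. On each piece, $a_b\neq0$, and $\xi_{<b}-\langle a_b,\xi\rangle\hat a_b$ is a bounded function of $x_{<b}$ that is orthogonal to $a_b$ and independent of $\nu_b$. Also $\sigma_b=h'(16^{\nu_b}\langle a_b,x\rangle)$ there, except on $\Ev_{b-1}\setminus\Ev_b$. Lemma~\ref{lem:osc} applies, with the indicator of the piece and the density of $x_{<b}$ included in $\psi$.

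Neither $\Pr(\Ev_{b-1}\setminus\Ev_b)$ nor $\Ex\,\varepsilon_b$ depends on later choices. There are finitely many windows, and the $\varepsilon_b$ are bounded independently of all the choices. We can therefore fix $\nu_1,\dots,\nu_n$ so that
\begin{equation}\label{eq:small}
\Pr(\Ev^c)\le\eta,\qquad\bigl|\Ex[\mathbf 1_\Ev\,\varepsilon_b]\bigr|\le\eta/n
\end{equation}
for every window and every late $b$.

\emph{Step 4: a window on which the scalars look constant.} Define
\[
\Omega_{i,Q}=\sum_{\lambda\in\Lambda}\ \sum_{q=q_0}^{q_0+L-1}\Bigl[(m^\lambda_{i,q}-m^\lambda_{i+1,Q})^2+L^{-i}\sum_{s\in I_{i,q}}\sum_{j\ne i}\gamma^\lambda_{ij}(s)^2\Bigr].
\]
Average over $Q$ and then sum over $i$. The differences between the piecewise means of $m^\lambda$ at successive levels are mutually orthogonal as functions of $s$. By \eqref{eq:bessel}, the first terms thus contribute at most $L|\Lambda|K'^2$, and the second terms at most $2L|\Lambda|K'^2$. By the choice of $J$, some window has $\Ex\,\Omega_{i,Q}\le\eta^2$. Fix it, and write $\Omega=\Omega_{i,Q}$.

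\emph{Step 5: contradiction.} Put $X_q=\langle\varphi_{i,q},\tilde\xi\rangle$. Then $|X_q|\le K$, and $X_q=0$ for $q\le q_0$. By the definition of $A$,
\[
(A\tilde\xi)_{(s,\omega)}=2^{-J/2}\sum_j\omega_j\alpha_j(s),\qquad\sum_{s,j}\alpha_j(s)^2=\|A\tilde\xi\|^2\le36K^2,
\]
where $\alpha_i(s)=L^{-i/2}\sum_rp_rX_{q-r}$ for $s\in I_{i,q}$. For $q_0<q<q_0+L$, pair \eqref{eq:lin} with $\varphi_{i,q}$. On $\Ev$ this gives
\[
X_q+m^{\lambda_*}_{i,q}\sum_rp_rX_{q-r}+L^{-i/2}\sum_{s\in I_{i,q}}\sum_{j\ne i}\gamma_{ij}^{\lambda_*}(s)\alpha_j(s)
=\mathbf 1_{q=q_0+1}+\sum_{b\text{ late}}\varphi_{i,q}(b)\varepsilon_b .
\]
By Cauchy--Schwarz, the third term on the left has modulus at most $6K\sqrt\Omega$. By \eqref{eq:ivt}, $|m_{i,q}^{\lambda_*}-\theta_*|\le2\sqrt\Omega+\eta$, while $|\sum_rp_rX_{q-r}|\le6K$.

Let $\bar X_t=\Ex[\mathbf 1_\Ev X_{q_0+1+t}]$, which vanishes for $t<0$. Taking expectations, and using \eqref{eq:small} and $\Ex\sqrt\Omega\le\eta$, we find
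\[
\Bigl|\bar X_t+\theta_*\sum_rp_r\bar X_{t-r}-\mathbf 1_{t=0}\Bigr|\le24K\eta+2\eta\le26K\eta,\qquad0\le t\le L-2 .
\]
Multiply the expression inside the modulus by $\zeta_*^t$ and sum over $t$. By \eqref{eq:root}, the terms in $\bar X$ cancel, apart from boundary terms of total modulus at most $K|\zeta_*|^{L-1}\sum_rrp_r$. Hence
\[
1\le10K|\zeta_*|^{L-1}+26KL\eta\le0.76,
\]
which is false.
\end{proof}

It remains to combine the maps of Proposition~\ref{prop:core} into one time-invariant system.

\begin{proof}[Proof of Theorem~\ref{th:inc}]
\emph{Construction.} For each $K$, let $I+N^K$ be the map of $\R^{2n_K}$ given by Proposition~\ref{prop:core}. Put $N^K_\beta(y)=\beta N^K(y/\beta)$ for $\beta>0$, and $N_0^K=0$. Rescaling preserves the Lipschitz bounds in (a). By the other assertions in (a), each component of $N^K_\beta(y)$ is $(1+13\sqrt{2n_K})$-Lipschitz in $\beta$. Thus $N^K_\beta(y)$ is $28n_K$-Lipschitz in $\beta$.

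Let $\mathbf e_t$ be the unit impulse at time $t$, and define
\[
\beta_{K,t}(v)=(28n_K)^{-1}\max\{0,\ 1-\|v-3K\mathbf e_t\|_t\}.
\]
The sets $O_{K,t}=\{v:\beta_{K,t}(v)>0\}$ are pairwise disjoint and do not contain $0$.

Let $(g_t)$ be the impulse response of $G$, with first nonzero term $g_r$, $r\ge1$. Choose $m\ge r$ with $\sum_{j\ge1}|g_{r+jm}|\le|g_r|/2$. For given $K$ and $t$, let $E$ and $E'$ place a vector of $\R^{2n_K}$ at the times $t+r+jm$ and $t+jm$, respectively, where $0\le j<2n_K$. Then $F=E^\top GE'$ is lower triangular and $\|F^{-1}\|\le2/|g_r|$. Set
\[
\Delta^{K,t}v=-E'F^{-1}N^K_{\beta_{K,t}(v)}(E^\top v),\qquad\Delta_\As=\sum_{K\in\As}\sum_{t\ge0}\Delta^{K,t}.
\]
Each $\Delta^{K,t}$ is causal, because $N^K$ is strictly triangular and $m\ge r$. It vanishes outside $O_{K,t}$ and has incremental gain at most $28/|g_r|$. At any two inputs, at most two terms of the sum are nonzero, so $\Lip(\Delta_\As)\le56/|g_r|$. Delaying the input replaces $t$ by $t+1$, so $\Delta_\As$ is time-invariant.

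\emph{Proof of (i).} Let $o=(I-G\Delta^{K,t})v$ and $\beta=\beta_{K,t}(v)$. Then $P_to=P_tv$, so $\beta=\beta_{K,t}(o)$. Furthermore,
\begin{equation}\label{eq:samples}
E^\top o=(I+N^K_\beta)(E^\top v),\qquad v=o-GE'F^{-1}(E^\top o-E^\top v).
\end{equation}
By the first equation and (a), $E^\top v$ is a $(2\cdot10^7)$-Lipschitz function of $o$. By the second, $(I-G\Delta^{K,t})^{-1}$ is incrementally bounded, uniformly in $K$ and $t$. It maps $O_{K,t}$ onto itself and is the identity elsewhere. Consequently
\[
(I-G\Delta_\As)^{-1}=I+\sum_{K\in\As}\sum_{t\ge0}\bigl[(I-G\Delta^{K,t})^{-1}-I\bigr]
\]
is incrementally bounded. In the loop, $v=(I-G\Delta_\As)^{-1}(d_1+Gd_2)$ and $w=\Delta_\As v$, which proves (i).

\emph{Proof of (ii).} Suppose that $[G_\lambda,\Delta_\lambda]$ is such a homotopy, and consider
\[
T_\lambda(v,u)=\bigl(v-G_\lambda u+G(u-\Delta_\lambda v),\ u-\Delta_\lambda v\bigr).
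\]
In the order $v_0,u_0,v_1,u_1,\dots$, this is a unitriangular scalar system. It is the map $(v,u)\mapsto(d_1+Gd_2,d_2)$, so it and its inverse are incrementally bounded. It is continuous in $\lambda$ with respect to $\Lip(\cdot)$.

By \eqref{eq:margin} and compactness, the inverses are uniformly incrementally bounded. Replace the path by its piecewise linear interpolant on a fine grid. By \eqref{eq:margin} again, the new path satisfies \eqref{eq:K} for all sufficiently large $K$. Choose such a $K$ in $\As\setminus\As'$.

Fix $v_0=3K$, so that $v\in O_{K,0}$ and $\beta=(28n_K)^{-1}$. Keep the remaining coordinates up to a time beyond all the samples $r+jm$, and rescale them by $\beta$. These operations preserve unitriangularity and \eqref{eq:K}. At $\lambda=0$, the first component of $T_\lambda$ is $v-G\Delta_{\As'}v=v$. At $\lambda=1$ it is $v-G\Delta^{K,0}v$, which acts on the rescaled samples as $I+N^K$ by \eqref{eq:samples}. This contradicts Proposition~\ref{prop:core}(b).

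\emph{Proof of (iii).} Suppose that $I-G\Delta_\As=(I+X_l)\cdots(I+X_1)$. Concatenate the paths
\[
(I+sX_j)(I+X_{j-1})\cdots(I+X_1),\qquad0\le s\le1 .
\]
This gives a unitriangular path from $I$ to $I-G\Delta_\As$ that satisfies \eqref{eq:K} for all large $K$. Taking such a $K\in\As$ and fixing $v_0=3K$ leads to the same contradiction.
\end{proof}

Allowing unbounded subsystems along a path, as in~\cite{rm,szk}, thus matters even when both ends of the path are incrementally bounded.

\begin{corollary}
Let $G$ and $\Delta_\As$ be as in Theorem~\ref{th:inc}, with $\As$ infinite. Along the path from $0$ to $\Delta_\As$ given by Theorem~\ref{th:iqc}, every loop is incrementally stable, but some $\Delta_\lambda$ is not incrementally bounded.
\end{corollary}
\begin{proof}
The formula for $Z_{\Delta_\lambda}$ gives incremental stability. In the notation of the proof of Theorem~\ref{th:iqc},
\[
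V_\lambda=(1-\lambda)I+\lambda(I-G\Delta_\As)^{-1},\qquad V_\lambda^{-1}=I-G\Delta_\lambda .
\]
If every $\Delta_\lambda$ were incrementally bounded, then \eqref{eq:margin} would bound $\Lip(V_\lambda^{-1})$ uniformly. On a fine grid $0=\lambda_0<\dots<\lambda_l=1$, we would then have $\Lip(V_{\lambda_{j-1}}V_{\lambda_j}^{-1}-I)<1$. The composition of these unitriangular factors is $V_1^{-1}=I-G\Delta_\As$, contrary to Theorem~\ref{th:inc}(iii).
\end{proof}

\begin{remark}
Theorem~\ref{th:inc} concerns continuity in the incremental gain, which is what the incremental small-gain theorem uses. It makes no assertion about gap-type notions of continuity such as that of~\cite{cks}. Its proof needs $G_\lambda$ to be strictly causal, because Lemma~\ref{lem:osc} relies on preservation of measure. It also needs infinitely many oscillation scales, so the nonlinearities are Lipschitz but not continuously differentiable.
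\end{remark}

\section{Conclusion}\label{sec:con}

For discrete-time loops with a strictly causal plant, uniform graph separation along a gap homotopy characterises finite-gain stability. With a linear plant, a multiplier that separates the two ends from the plant serves for a whole path, including in the exponentially weighted setting. Incremental stability behaves differently: some incrementally stable loops cannot be reached from the open loop by any incremental homotopy. We leave open whether this obstruction survives when algebraic loops are allowed along the path, whether it occurs for smooth nonlinearities, and what happens in continuous time.

\begin{thebibliography}{99}

\bibitem{teel} A.~R. Teel, ``On graphs, conic relations, and input-output stability of nonlinear feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~5, pp.~702--709, 1996.

\bibitem{mr} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp.~819--830, 1997.

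\bibitem{rm} A.~Rantzer and A.~Megretski, ``System analysis via integral quadratic constraints: Part II,'' Tech. Rep., Dept. of Automatic Control, Lund Institute of Technology, 1997.

\bibitem{khong} S.~Z. Khong, ``On integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~3, pp.~1603--1608, 2022.

\bibitem{gs} T.~T. Georgiou and M.~C. Smith, ``Robustness analysis of nonlinear feedback systems: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~9, pp.~1200--1221, 1997.

\bibitem{szk} L.~Su, D.~Zhao, and S.~Z. Khong, ``On the exponential convergence of input-output signals of nonlinear feedback systems,'' arXiv:2206.01945, 2022.

\bibitem{ckfs} T.~Chaffey, A.~Kharitenko, F.~Forni, and R.~Sepulchre, ``A homotopy theorem for incremental stability,'' arXiv preprint, 2024.

\bibitem{cks} C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Scaled relative graph separation for unbounded nonlinear systems,'' arXiv:2611.29657, 2026.

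\bibitem{pitts} D.~R. Pitts, ``A note on the connectedness problem for nest algebras,'' \emph{Proc. Amer. Math. Soc.}, vol.~114, pp.~181--183, 1992.

\bibitem{dop} K.~R. Davidson, J.~L. Orr, and D.~R. Pitts, ``Connectedness of the invertibles in certain nest algebras,'' \emph{Canad. Math. Bull.}, vol.~38, 1995.

\bibitem{zy} M.~Zhang and H.~Yue, ``A note on the connectedness of the invertible group of a nest algebra,'' \emph{Commun. Math. Res.}, vol.~30, no.~4, pp.~329--333, 2014.

\bibitem{ad} V.~Anantharam and C.~A. Desoer, ``On the stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~29, no.~6, pp.~569--572, 1984.

\bibitem{fh} M.~H. Freedman and Z.-X. He, ``Factoring the logarithmic spiral,'' \emph{Invent. Math.}, vol.~92, pp.~129--138, 1988.

\bibitem{bel} P.~L. Bartlett, S.~N. Evans, and P.~M. Long, ``Representing smooth functions as compositions of near-identity functions with implications for deep network optimization,'' arXiv:1804.05012, 2018.

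\bibitem{mmg} A.~S. Morse, D.~Q. Mayne, and G.~C. Goodwin, ``Applications of hysteresis switching in parameter adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~9, pp.~1343--1354, 1992.

\bibitem{muller} S.~M\"uller, ``Variational models for microstructure and phase transitions,'' in \emph{Calculus of Variations and Geometric Evolution Problems}, Lecture Notes in Math., vol.~1713. Springer, 1999, pp.~85--210.

\bibitem{drucker} A.~Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol.~5, no.~3, 2013.

\bibitem{kpr} P.~P. Khargonekar, A.~M. Pascoal, and R.~Ravi, ``Strong, simultaneous, and reliable stabilization of finite-dimensional linear time-varying plants,'' \emph{IEEE Trans. Autom. Control}, vol.~33, no.~12, pp.~1158--1161, 1988.

\end{thebibliography}

\end{document}
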